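# PSA archives versus optimal averaged Hausdorff archives: a bi-objective limit law and sharp asymptotic losses

Claude

*Autonomous unpublished manuscript*

**Abstract** The Part and Selection Algorithm (PSA) is used to produce evenly spread reference fronts for the averaged Hausdorff indicator $\Delta_p$. We ask how close it comes to an optimal $\Delta_p$ archive when it is given the entire Pareto front and the archive size $m$ grows. For bi-objective fronts with finitely many arcs we determine the limit law of the selected points. It is periodic in the logarithm of the cell size, and on a smooth arc other than a segment the points do not become uniform. On fronts with finitely many arcs we also find the exact worst-case asymptotic factor lost in $\Delta_p$, which is $1.295\ldots$ for $p=1$. For $k\ge3$ objectives and every compact front of positive area this factor is below $18$. For fixed $p<\infty$ its worst case tends to $\sqrt{2\pi e/3}=2.386\ldots$ as $k\to\infty$. For fixed archive sizes, in contrast, PSA can need nearly $(2^k-2)m$ points to come within any constant factor of the best Hausdorff distance of $m$ points, while $2^km$ points always suffice.

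**Keywords** Multiobjective optimization · $\Delta_p$ indicator · Part and Selection Algorithm · Reference front · Quantization

## 1 Introduction

The Pareto front of a problem with $k$ objectives is usually a continuum, of which a decision maker sees only a finite archive. A common requirement is that this archive be close to the front and evenly spread over it. The averaged Hausdorff distance $\Delta_p$ expresses both requirements in one number.

Rudolph, Schütze, Grimme, Domínguez-Medina and Trautmann [14] determined optimal $\Delta_p$ archives for linear and concave circular fronts. They then approximated these archives by steering an archiver towards a reference front. One of their two constructions of this front is the Part and Selection Algorithm (PSA) of Salomon et al. [15], which repeatedly halves the widest bounding box and selects one point per box. They recommend PSA for disconnected fronts and, following [4], for four or more objectives. Their theory does not cover it, however, and their experiments mix its error with that of the evolutionary search.

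We remove the search error by handing PSA the whole front, and ask how good a substitute for the optimal archive it then delivers. Call the upper limit, as $m\to\infty$, of the ratio of the two $\Delta_p$ values the *loss*. We obtain three answers.

1. For two objectives and finitely many arcs, with no smoothness assumption, we find the limit law of the selected points (Theorem 1) and the exact worst-case loss (Theorem 2).
2. On compact fronts of positive area with $k\ge3$, the loss is bounded by an absolute constant. For fixed $p$ its worst case converges to $\sqrt{2\pi e/3}$ as $k\to\infty$ (Theorem 3). Nevertheless, PSA does not become uniform on spherical fronts in any dimension (Theorem 4).
3. A constant-factor guarantee in the Hausdorff distance that is valid for every $m$ and every front requires enlarging the archive. The necessary factor lies between $2^k-2$ and $2^k$, and equals $2$ for $k=2$ (Theorem 5).

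These results hold however ties are broken.

The evidence for the quality of PSA in [4, 14, 15] is experimental, and we know of no earlier theorem on its limit distribution or its $\Delta_p$ value. Its splitting rule is that of the fair split tree of Callahan and Kosaraju [3], whose packing argument we use in Lemma 1. Repeated splitting of the largest piece goes back to Kakutani [13]; see [16] for substitution schemes in higher dimensions. There the splitting ratios are prescribed, whereas here they depend on the front. Our estimates for optimal archives are the ball and random coding bounds of quantization theory [9, 17], treated on general spaces in [1]. The limit in Theorem 3 is twice the classical loss $\sqrt{\pi e/6}$ of cubic cells [11]. Other selection methods have known guarantees: farthest-point selection is a 2-approximation for the covering radius [8], and finite bi-objective instances can be solved exactly [2, 5].

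Section 2 fixes the notation and proves two general estimates. Sections 3 and 4 treat large archives for two and for arbitrarily many objectives, and Sect. 5 treats fixed archive sizes. Section 6 relates the theory to the measurements in [14], and Sect. 7 concludes.

## 2 Background

### 2.1 Fronts and indicators

Let $k\ge2$, $n=k-1$ and $1\le p<\infty$. A *front* is a nonempty compact set $F^*\subset\mathbb R^k$ that contains no two distinct points with $x\le y$ componentwise. *Area* means the Hausdorff measure $\mathcal H^n$, which is arc length for $k=2$. We write $H=\mathcal H^n(F^*)$. If $H>0$, then $\mu$ denotes normalized area on $F^*$. Distances are Euclidean unless stated otherwise, and $\kappa_n$ is the volume of the unit ball of $\mathbb R^n$.

Differences of points of $F^*$ avoid a double cone around $(1,\dots,1)$. Hence $F^*$ lies in a Lipschitz graph over the hyperplane orthogonal to this vector, and $H<\infty$. We use four standard consequences.

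- **(F1)** At almost every $x\in F^*$ the graph has a tangent hyperplane, with unit normal $\nu(x)$, and the convex hull of $F^*\cap B(x,r)$ lies within $o(r)$ of $F^*$. This follows from the theorems of Rademacher and Lebesgue.
- **(F2)** The $r$-neighborhood of $F^*$ has volume $(2H+o(1))r$ as $r\to0$ [7, 3.2.39].
- **(F3)** The projection $\pi_j$ that deletes coordinate $j$ is injective on $F^*$. The area formula therefore gives $\mathrm{vol}_n(\pi_jE)=\int_E|\nu_j|\,d\mathcal H^n$ for Borel sets $E\subset F^*$. In particular $\mathcal H^n(E)\le\sum_j\mathrm{vol}_n(\pi_jE)$, which is the projection inequality of [6].
- **(F4)** Each set $F^*\cap\{x_j=c\}$ has area zero, since it lies in a Lipschitz graph of dimension $n-1$.

**Definition 1** For $H>0$ and a finite multiset $A\subset\mathbb R^k$ let
$$\mathsf{GD}_p(A)=\Big(\frac1{|A|}\sum_{a\in A}d(a,F^*)^p\Big)^{1/p},\qquad \mathsf{IGD}_p(A)=\Big(\int d(x,A)^p\,d\mu(x)\Big)^{1/p},$$
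and $\Delta_p(A)=\max\{\mathsf{GD}_p(A),\mathsf{IGD}_p(A)\}$. For any front, $\Delta_\infty(A)$ is the Hausdorff distance between $A$ and $F^*$. The infimum of $\Delta_p$ over feasible archives of size $m$ is $\Delta_p^*(m)$.

We assume only that the feasible objective vectors include $F^*$. All results therefore also hold if the competing archives are confined to the front, as for the indicator L-IGD$_p$ of [14].

### 2.2 The Part and Selection Algorithm

For a bounded set $C$, let $\mathrm{box}(C)$ be its closed bounding box and let $w_1,\dots,w_k$ be the side lengths. The *dissimilarity* of $C$ is $\mathrm{diss}(C)=\max_jw_j$.

**Definition 2** Stage 1 of PSA consists of the single cell $F^*$. To pass to the next stage, choose a cell $C$ of largest dissimilarity and a coordinate $j$ with $w_j=\mathrm{diss}(C)$. Replace $C$ by $C\cap\{x_j\le c\}$ and $C\cap\{x_j>c\}$, where $c$ is the midpoint of the $j$th side of $\mathrm{box}(C)$.

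The *representative* $a_C$ is a point of the closure of $C$ nearest to the center of $\mathrm{box}(C)$. The archive $A_m$ consists of the $m$ representatives of stage $m$.

A *run* is any way of resolving the ties. On a finite front the process stops when all cells are singletons, and we put $A_m=F^*$ from then on. Let $\varepsilon_m$ be the largest dissimilarity at stage $m$. It is nonincreasing in $m$. Let $N(\varepsilon)$ be the first $m$ with $\varepsilon_m\le\varepsilon$.

**Definition 3** Let $H>0$. A run is *asymptotically uniform* if $\frac1m\sum_{a\in A_m}\delta_a$ converges weakly to $\mu$. Its *loss* is
$$\lambda_p=\limsup_{m\to\infty}\frac{\Delta_p(A_m)}{\Delta_p^*(m)}.$$

Since $A_m\subset F^*$, we have $\Delta_p(A_m)=\mathsf{IGD}_p(A_m)$.

The cuts partition $\mathbb R^k$ into possibly unbounded *outer boxes* $O(C)$, with $C=F^*\cap O(C)$.

**Lemma 1** *Let $H>0$ and $\varepsilon=\varepsilon_m$. For each cell $C$ of stage $m$ there is a box $D(C)$ with $\mathrm{box}(C)\subset D(C)\subset\overline{O(C)}$ whose side lengths lie in $[\varepsilon/2,\varepsilon]$. Moreover $\varepsilon_m\to0$, and*
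$$m\,\varepsilon^n\le 2^k\sqrt k\,H+o(1),\tag{1}$$
$$\sum_C\sum_{j=1}^k\mathrm{vol}_n(\pi_jD(C))\le4k^{3/2}H+o(1).\tag{2}$$

*Proof* Every earlier cut bisected a side of length at least $\varepsilon$. Hence every side of an outer box has length at least $\varepsilon/2$. Extend the sides of $\mathrm{box}(C)$ that are shorter than $\varepsilon/2$ inside $\overline{O(C)}$ to obtain $D(C)$.

These boxes have disjoint interiors, and each contains a cube of side $\varepsilon/2$ that meets $F^*$. Thus $m(\varepsilon/2)^k$ is at most the volume of the $\sqrt k\varepsilon/2$-neighborhood of $F^*$. This gives $\varepsilon_m\to0$, and (1) follows from (F2).

For (2), note that $\mathrm{vol}_n(\pi_jD(C))\le(2/\varepsilon)\,\mathrm{vol}_k(D(C))$ and that all the boxes lie in the $\sqrt k\varepsilon$-neighborhood of $F^*$. □

**Lemma 2** *If $H>0$, then*
$$\liminf_{m\to\infty}m^{1/n}\Delta_p^*(m)\ge\Big(\frac n{n+p}\Big)^{1/p}\Big(\frac H{\kappa_n}\Big)^{1/n}.$$

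*Proof* Let $|A|=m$ and $r=tm^{-1/n}$. Using the $m$ balls of radius $r$ around $A$ as part of a cover, we get for the Hausdorff premeasure
$$\mathcal H^n_{2r}(F^*)\le\kappa_nt^n+\mathcal H^n\{x\in F^*:d(x,A)>r\}.$$
The left side tends to $H$. So $\mu\{d(\cdot,A)>r\}\ge1-\kappa_nt^n/H-o(1)$, uniformly in $A$ and for bounded $t$. Integrate this against $pt^{p-1}\,dt$ over $0\le t\le(H/\kappa_n)^{1/n}$. □

## 3 PSA archives for bi-objective Pareto fronts

In this section $k=2$ and $F^*$ is a finite disjoint union of arcs. We use the parameter $s=x_1-x_2$. Along each arc $x_1(s)$ increases and $x_2(s)$ decreases, both are Lipschitz, and $|x_1'|+|x_2'|=1$ almost everywhere. The unit tangent $T$ exists almost everywhere.

Once $\varepsilon_m$ is smaller than the gaps between the arcs in the maximum norm, every cell is a parameter interval $I$, with $|I|=w_1+w_2$. Fix such a stage and call its cells *roots*. The finitely many one-point roots affect no limit, and we ignore them. Every other cell is eventually cut into two intervals, each of which has exactly half of its width in the cut coordinate. Let $I_j(s)$ be the cell containing $s$ that lies $j$ generations below its root.

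### 3.1 The limit distribution

As long as the same coordinate remains the wider one, each cut halves the dissimilarity exactly. When the coordinates change roles, the dissimilarity decreases by less, and this can happen infinitely often. The next lemma shows that the accumulated deviation from exact halving is finite almost everywhere.

**Lemma 3** *For almost every $s$, the sequence $V_j(s)=2^j\,\mathrm{diss}(I_j(s))$ increases to a finite limit $V(s)$.*

*Proof* Let $M_j(s)=(w_1-w_2)/(w_1+w_2)$, where the widths are those of $I_j(s)$. This is the mean of $|x_1'|-|x_2'|$ over $I_j(s)$. Hence $|M_j|\le1$ and $\int_{I_j}M_{j+1}=\int_{I_j}M_j$.

Suppose that $I_j$ is cut in coordinate 1, so that $M_j\ge0$ on it. The other case is symmetric. A child has widths $w_1/2$ and $w'\le w_1$. On this child $V_{j+1}/V_j=\max\{1,2w'/w_1\}$, and
$$(-M_{j+1})_+=\frac{(w'-w_1/2)_+}{w'+w_1/2}\ge\frac13\Big(\frac{V_{j+1}}{V_j}-1\Big).$$
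Integrating $|M_{j+1}|=M_{j+1}+2(-M_{j+1})_+$ over $I_j$ yields
$$\int_{I_j}\Big(\frac{V_{j+1}}{V_j}-1\Big)ds\le\frac32\int_{I_j}\big(|M_{j+1}|-|M_j|\big)\,ds.$$
Sum over all cells and generations. The right side telescopes and stays bounded. So $\sum_j(V_{j+1}/V_j-1)<\infty$ almost everywhere, which proves the claim. □

The argument is a discrete form of Tanaka's formula: $\log(V/V_0)$ is controlled by the local time of the martingale $M_j$ at zero.

For $\tau>0$, let $q_\tau(s)$ be the unique number in $(1/2,1]$ of the form $2^lV(s)/\tau$ with $l\in\mathbb Z$. We regard $q_\tau$ as a function on $F^*$. Note that $q_{2\tau}=q_\tau$.

**Theorem 1** *Let $F^*$ be a bi-objective front with finitely many arcs. For every run and every $\tau>0$,*
$$\varepsilon\sum_{a\in A_{N(\varepsilon)}}\delta_a\ \longrightarrow\ \frac{\|T\|_\infty}{q_\tau}\,d\mathcal H^1\qquad(\varepsilon=\tau2^{-i},\ i\to\infty)$$
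*weakly on $F^*$. The mean of this density over $\log_2\tau\in[0,1]$ is $\|T\|_\infty/\ln2$.*

*Proof* For small $\varepsilon$, the cell $I(s)$ of stage $N(\varepsilon)$ that contains $s$ is the first $I_j(s)$ with dissimilarity at most $\varepsilon$.

Let $s$ be a Lebesgue point of $x'$ with $V(s)<\infty$, and define the integer $J$ by $2^{-J}V(s)=q_\tau(s)\varepsilon$. By Lemma 3,
$$\mathrm{diss}(I_J)\le\varepsilon,\qquad \frac{\mathrm{diss}(I_J)}\varepsilon\to q_\tau(s),\qquad\frac{\mathrm{diss}(I_{J-1})}\varepsilon\to2q_\tau(s)>1.$$
Hence $I(s)=I_J(s)$ for large $i$. Since $\mathrm{diss}(I_J)/|I_J|\to\|x'(s)\|_\infty$, we obtain $\varepsilon/|I(s)|\to\|x'(s)\|_\infty/q_\tau(s)$.

We also have $|I(s)|\ge\mathrm{diss}(I(s))>\varepsilon/2$. For continuous $g$, dominated convergence now gives
$$\varepsilon\sum_I g(a_I)=\int g(a_{I(s)})\frac{\varepsilon}{|I(s)|}\,ds\ \to\ \int g(x(s))\frac{\|x'(s)\|_\infty}{q_\tau(s)}\,ds.$$
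This is the stated limit. If $\log_2\tau$ is uniform on $[0,1]$, then so is $-\log_2q_\tau(s)$, and the mean of $1/q_\tau(s)$ is $\int_0^12^t\,dt=1/\ln2$. □

On this average, PSA is uniform with respect to length in the maximum norm. At a knee of slope $-1$ its density is lower by the factor $\sqrt2$ than where the tangent is parallel to an axis.

**Corollary 1** *If some run on a bi-objective front with finitely many arcs is asymptotically uniform, then $\|T\|_\infty$ is constant almost everywhere. In particular, every arc with a continuous unit tangent is then a segment.*

*Proof* For each $\tau$, the density in Theorem 1 must be constant almost everywhere. By Fubini's theorem, so is its mean over $\log_2\tau$. Only finitely many unit vectors have a given maximum norm, so a continuous $T$ is constant on its arc. □

### 3.2 The worst-case loss

With $r=2\sqrt2$, put
$$K_p=\max_{0\le t\le1}\,(1-t+tr^p)^{1/p}\,(1-t+t/r).$$
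Here $K_1=(1+r)^2/(4r)\approx1.2955$ is the constant of Kantorovich's inequality, and $K_2\approx1.446$.

**Theorem 2** *Every run on a bi-objective front with finitely many arcs has $\lambda_p\le K_p$. For every $K<K_p$ there is such a front on which every run has $\lambda_p>K$.*

*Proof* Let $I$ be the cell of stage $m$ containing $x$, let $\ell(I)$ be its arc length, and put $y_m(x)=\ell(I)/\varepsilon_m$. For large $m$ all roots have been cut. Then $\mathrm{diss}(I)\in[\varepsilon_m/2,\varepsilon_m]$, and so $1/2\le y_m\le2$.

At a Lebesgue point $s$ of $x'$, the mean of $\|x'-x'(s)\|$ over $I$ tends to zero. The cell is then within $o(|I|)$ of a segment, its arc length is asymptotically uniform in the parameter, and $a_I$ is within $o(|I|)$ of the midpoint of the segment. Consequently, almost everywhere,
$$\limsup_m y_m\le\sqrt2,\qquad\frac1{\ell(I)^{p+1}}\int_I\|z-a_I\|^p\,d\mathcal H^1(z)\to\frac1{2^p(p+1)}.$$
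The last quotient never exceeds $1$. Writing $\mathbb E$ for integration against $\mu$, we also have $m=(H/\varepsilon_m)\,\mathbb E[1/y_m]+O(1)$. Dominated convergence gives
$$m\,\Delta_p(A_m)\le\frac{H}{2(p+1)^{1/p}}\,(\mathbb E\,y_m^p)^{1/p}\,\mathbb E[1/y_m]+o(1).\tag{3}$$

The first factor is the lower bound of Lemma 2. Replacing $y_m$ by $\min\{y_m,\sqrt2\}$ changes the right side by $o(1)$. Since $y^p$ is a convex function of $1/y$, among the laws on $[1/2,\sqrt2]$ with given $\mathbb E[1/y]$ the one supported on the endpoints maximizes $\mathbb E\,y^p$. The endpoints have ratio $r$, and hence $\lambda_p\le K_p$.

For sharpness, take $a$ decreasing segments with widths $(1,1)$ and $b$ with widths $(1+\delta,\delta)$, where $0<\delta<1$. Let the $i$th segment start at $(10^i,-10^i)$. Every run first separates the segments without cutting any of them.

At stage $N(\varepsilon)$, with $\varepsilon$ a small power of two, the segments of the first kind are divided into equal pieces of length $\sqrt2\,\varepsilon$. Those of the second kind are divided into equal pieces of length $(1/2+O(\delta))\varepsilon$. Every point is nearest to the representative of its own cell, so (3) is an equality along these stages.

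Lemma 2 is attained on this front by spacing points equally on each segment, in numbers proportional to the lengths. As $\delta\to0$, the ratio of the $\Delta_p$ values along these stages therefore tends to the expression defining $K_p$ at $t=\sqrt2a/(\sqrt2a+b)$. These values of $t$ are dense in $[0,1]$. □

## 4 PSA archives for arbitrarily many objectives

### 4.1 The worst-case loss

For $k\ge3$ the cells have many different shapes, even on linear fronts. We avoid describing them. By (F3) it suffices to estimate volumes inside boxes, where the coordinates are independent.

We use Hoeffding's inequality [12]: a sum of independent variables with ranges of lengths $b_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum b_i^2)$.

**Theorem 3** *Let $\Lambda_p(k)$ be the supremum of $\lambda_p$ over all fronts of positive area in $\mathbb R^k$ and all runs.*

(a) *$\Lambda_p(k)<18$ for all $k\ge3$ and all $1\le p<\infty$.*

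(b) *For every fixed $1\le p<\infty$,*
$$\lim_{k\to\infty}\Lambda_p(k)=\sqrt{2\pi e/3}.$$
*There are fronts with two flat components on which the loss of every run approaches this limit.*

*Proof* (a) Every cell has diameter at most $\sqrt k\,\varepsilon_m$. By (1) and Lemma 2,
$$\lambda_p\le2\sqrt k\,(2\sqrt k\,\kappa_n)^{1/n}(1+p/n)^{1/p}.$$
Stirling's formula gives $\kappa_n\le(2\pi e/n)^{n/2}/\sqrt{\pi n}$, and Bernoulli's inequality gives $(1+p/n)^{1/p}\le k/n$. Thus
$$\lambda_p\le2\sqrt{2\pi e}\,\Big(\frac kn\Big)^{3/2}\Big(\frac{4k}{\pi n}\Big)^{1/(2n)}.$$
The right side decreases in $n$ and is below $17.9$ for $n=2$.

(b) Fix a front and a run, and put $u=k^{1/4}$ and $\varepsilon=\varepsilon_m$. For $x\in F^*$, let $C$ be its cell at stage $m$ and let $c$ be the center of $\mathrm{box}(C)$. Given $0<\eta<1$, call a point of $O(C)$ *deep* if its distance from the complement of $O(C)$ exceeds $\eta\varepsilon$. The deep points of $O(C)$ form a convex set.

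*Step 1: most points are deep.* We claim that
$$\lim_{\eta\to0}\limsup_{m\to\infty}\mu\{x\text{ is not deep}\}=0.\tag{4}$$
Let $E_i$ be the set of $x\in F^*$ for which $x_i$ is within $\eta\varepsilon$ of an endpoint of the $i$th side of $O(C)$. Such values fill at most the fraction $4\eta$ of the $i$th side of $D(C)$. By (F3) and (2),
$$\int_{E_i}\sum_{j\ne i}|\nu_j|\,d\mathcal H^n\le16\eta k^{3/2}H+o(1).$$
So the part of $E_i$ where the integrand is at least $\beta>0$ has area $O(\eta/\beta)+o(1)$. The part of $F^*$ where it lies in $(0,\beta)$ has area tending to zero with $\beta$.

It remains to consider points with $\nu(x)=\pm e_i$. At such a point, differentiability gives $|y_i-x_i|=o(\|y-x\|)$ for $y\in F^*$. Sufficiently small cells containing $x$ are therefore never cut in coordinate $i$, and the $i$th side of $O(C)$ eventually stops changing. By (F4), almost every $x$ lies on none of the countably many cutting hyperplanes. Such an $x$ is outside $E_i$ for all large $m$. This proves (4).

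*Step 2: most points are not far from the center.* Let $X_1$ be the set of $x\in F^*$ with
$$\|x-c\|^2>\varepsilon^2\big(n/12+u\sqrt n+1/4\big).$$
Such points satisfy $\|\pi_j(x-c)\|^2>\varepsilon^2(n/12+u\sqrt n)$ for every $j$. For a uniform point of $\pi_j\mathrm{box}(C)$, the squared deviations of the coordinates from the center are independent, lie in $[0,\varepsilon^2/4]$, and have means at most $\varepsilon^2/12$. Hoeffding's inequality yields
$$\mathrm{vol}_n(\pi_j(X_1\cap C))\le e^{-32u^2}\,\mathrm{vol}_n(\pi_jD(C)).$$
By (F3) and (2), $\mu(X_1)\le4k^{3/2}e^{-32u^2}+o(1)$.

*Step 3: most representatives are near the center.* Let $C'$ be the set of deep points of $C$. Let $X_2$ be the union of those $C'$ whose convex hull has distance more than $(u+1/2)\varepsilon$ from $c$.

For each such $C'$ there is a unit vector $v$ with $v\cdot(x-c)>(u+1/2)\varepsilon$ on $C'$. Hence $\sum_{i\ne j}v_i(x_i-c_i)>u\varepsilon$ on $C'$ for every $j$. As in Step 2, Hoeffding's inequality, (F3) and (2) give
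$$\mu(X_2)\le4k^{3/2}e^{-2u^2}+o(1).$$

Now let $x\notin X_2$ be deep. The convex hull of $C'$ contains a point $z$ with $\|z-c\|\le(u+3/4)\varepsilon$, and $C'\subset B(x,\sqrt k\varepsilon)$. By (F1), unless $x$ belongs to a set of measure $o(1)$, some point of $F^*$ is within $\eta\varepsilon/4$ of $z$. Since $z$ is deep, this point lies in $C$. Therefore $\|a_C-c\|\le(u+1)\varepsilon$.

*Step 4: the upper bound.* On the exceptional sets use $\|x-a_C\|\le\sqrt k\varepsilon$, and elsewhere use the triangle inequality through $c$. Letting $m\to\infty$ and then $\eta\to0$, we obtain
$$\limsup_{m\to\infty}\frac{\Delta_p(A_m)}{\varepsilon_m}\le\sqrt{\frac n{12}+u\sqrt n+\frac14}+u+1+\sqrt k\,\big(8k^{3/2}e^{-2\sqrt k}\big)^{1/p}.$$
The right side does not depend on the front, and it equals $(1+o(1))\sqrt{n/12}$ as $k\to\infty$. Combining it with (1), Lemma 2 and $\kappa_n^{1/n}\sim\sqrt{2\pi e/n}$ gives
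$$\Lambda_p(k)\le(2+o(1))\sqrt{\frac n{12}}\sqrt{\frac{2\pi e}n}=\sqrt{2\pi e/3}+o(1).$$

*Step 5: sharpness.* Let $\delta=1/k$ and $\phi=2^{-\lceil\log_2k\rceil}$. Let $F^*$ be the part of the hyperplane $x_k=-\delta(x_1+\dots+x_n)$ that lies over the two boxes
$$Q_1=[0,1]^n,\qquad Q_2=10e_1+(1+\delta)\big([0,\phi]\times[0,1]^{n-1}\big).$$
The hyperplane has a positive normal, so this is a front. As $k\to\infty$, both $H$ and the measure $\mu_1$ of the part over $Q_1$ tend to $1$.

On every cell $w_k\le\delta\sum_{j<k}w_j$, so coordinate $k$ is never cut. The first cut separates the two components. Let $\varepsilon$ be a small power of two. At stage $m=N(\varepsilon)$, the box $Q_1$ is divided into cubes of side $\varepsilon$ and $Q_2$ into cubes of side $(1+\delta)\varepsilon/2$. In particular $m\ge\phi(2/\varepsilon)^n$.

The cells are centrally symmetric, so the representatives lie over the centers of the cubes. With $U$ uniform on $[-1/2,1/2]^n$, it follows that
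$$m^{1/n}\Delta_p(A_m)\ge2\phi^{1/n}\big(\mu_1\,\mathbb E\|U\|^p\big)^{1/p}=(2+o(1))\sqrt{n/12}\qquad(k\to\infty).\tag{5}$$

For comparison, let $A$ consist of $m$ independent points with law $\mu$. Then $\mathsf{GD}_p(A)=0$, and as $m\to\infty$,
$$m^{p/n}\,\mathbb E\,\Delta_p(A)^p=\int\!\!\int_0^\infty pt^{p-1}\big(1-\mu(B(x,tm^{-1/n}))\big)^m\,dt\,d\mu(x)\to\Gamma\Big(1+\frac pn\Big)\Big(\frac H{\kappa_n}\Big)^{p/n}.$$
Dominated convergence applies because $\mu(B(x,t))\ge\min\{1,c_0t^n\}$ for some $c_0>0$. Thus $\limsup_m m^{1/n}\Delta_p^*(m)\le(1+o(1))\sqrt{n/(2\pi e)}$ as $k\to\infty$. Dividing (5) by this bound completes the proof. □

The example explains the factor $2$ in the limit $2\sqrt{\pi e/6}$. A small part of the front is one halving ahead of the rest in every coordinate, and so absorbs almost the whole archive.

### 4.2 Spherical Pareto fronts

**Theorem 4** *Let $k\ge2$. Suppose that a relatively open part of $F^*$ is the graph $x_k=g(x')$ of a $C^1$ function on an open ball, that $\sup\|\nabla g\|_1<1$, and that $\|\nabla g\|_2$ is constant on no open set. Then no run is asymptotically uniform. This applies to the concave and the convex spherical front.*

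*Proof* By (F4) we can choose a point $x=(x',x_k)$ of the graph that lies on no cutting hyperplane. For large $m$ its cell $C$ lies in the graph. By the gradient bound, neither $C$ nor any of its descendants is cut in coordinate $k$. So $O(C)=Q\times J$, where the interval $J$ is eventually constant and contains $x_k$ in its interior.

Let $W$ be a ball around $x'$ with $g(W)\subset J$. The cell contains the graph over $Q\cap W$, and its diameter tends to zero. Since $Q$ is convex and contains $x'$, eventually $Q\subset W$. Then $C$ is exactly the graph over the box $Q$.

Fix such a cell. At stage $N(\varepsilon)$ it is divided into graphs over congruent boxes. As $\varepsilon\to0$, the projections of their representatives become uniformly distributed in $Q$. Asymptotic uniformity would require a density proportional to $(1+\|\nabla g\|_2^2)^{1/2}$, which is not constant.

A spherical front satisfies the hypotheses on a small interior patch near the point with normal $e_k$. □

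## 5 PSA archives of fixed size

In Theorem 3 the front is fixed while $m$ grows. If the front may have about as many components as the archive has points, the number of objectives enters exponentially.

**Theorem 5** (a) *For every front, finite or not, every run and every $m$,*
$$\Delta_\infty(A_M)\le4\sqrt k\,\Delta^*_\infty(m)\qquad\text{for all }M\ge2^km.$$
*For $k=2$ this holds for all $M\ge2m$.*

(b) *Let $1\le b<2^k-2$. There is an $m$ with the following property. For every $K$ there is a front in $\mathbb R^k$ on which every run satisfies $\Delta_\infty(A_M)>K\Delta_\infty^*(m)$ for all $M\le bm$.*

*Proof* (a) Let $d>2\Delta_\infty^*(m)$. Then $F^*$ is a union of $m$ sets $Z$ of diameter at most $d$. Consider the cuts made before stage $N(2d)$, and say that a cut *splits* $Z$ if both children meet $Z$.

A splitting cut in coordinate $j$ bisects a side of length more than $2d$ at a value between $\inf_Zx_j$ and $\sup_Zx_j$. The cell being cut therefore contains a point with $x_j<\inf_Zx_j$ and a point with $x_j>\sup_Zx_j$. No descendant of that cell contains points of both kinds.

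Along a branch, $Z$ is thus split at most once per coordinate, so it meets at most $2^k$ cells. Hence $N(2d)\le2^km$. From that stage on, all cells have diameter at most $2\sqrt k\,d$. Let $d$ decrease to $2\Delta_\infty^*(m)$.

Now let $k=2$, and suppose that $Z$ is first split in coordinate 1. By nondominance, each point of the lower child has a larger second coordinate than the points of $Z$ in the upper child. So the lower child has no point with $x_2<\inf_Zx_2$. Likewise the upper child has no point with $x_2>\sup_Zx_2$. Thus $Z$ is not split again, and $N(2d)\le2m$.

(b) Let $L$ be a power of two and let $\Sigma=\{x\ge0:\sum_jx_j=L\}$. Choose $z\in\Sigma$ whose coordinates all have distance at least some $\gamma\in(0,1/4]$ from $\frac12\mathbb Z$. Choose $z'\in\Sigma$ at distance $\eta=\gamma/20$ from $z$. For $0<\delta<\eta/4$, let $F^*$ consist of the points of $\Sigma$ within $\delta$ of $z$, of $z'$, or of an integer point of $\Sigma$. With
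$$m=\binom{L+k-1}{k-1}+2$$
we have $\Delta^*_\infty(m)\le\delta$.

We first show that every cell of stage $N(1)$ lies in a unit lattice cube. We proceed through $h=L/2,L/4,\dots,1$ with the following invariant. Between stages $N(2h)$ and $N(h)$, the closure $P$ of $\Sigma\cap O(C)$ is an $n$-dimensional polytope, defined by coordinate bounds in $h\mathbb Z$, with widths at most $2h$.

The vertices of such a polytope lie in $h\mathbb Z^k$, and hence in the closure of $C$. So $\mathrm{box}(C)=\mathrm{box}(P)$, and all widths equal $h$ or $2h$. A width $2h$ is cut at a multiple of $h$, through the relative interior of $P$. This preserves the invariant and proves the assertion.

Let $v$ be an integer point of $\Sigma$ with positive coordinates. The component of $F^*$ around $v$ meets $2^k-2$ of the open orthants at $v$, namely all but the two of constant sign. From stage $N(1)$ on, it therefore meets at least $2^k-2$ cells.

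Call each component around an integer point a *site*, and count the components around $z$ and $z'$ together as one site with center $z$. Every site lies within $2\eta$ of its center. A cell meeting two sites has dissimilarity at least $\gamma-4\eta>\gamma/2$. Consequently
$$N(\gamma/2)\ge(2^k-2)\binom{L-1}{k-1}>bm$$
if $L$ is large. This choice of $L$ does not depend on $\delta$.

Before stage $N(\gamma/2)$, every cut in a coordinate $j$ lies within $2\eta$ of the mean of two distinct elements of $\mathbb Z\cup\{z_j\}$. Its distance from $z_j$ is at least $\gamma/2-2\eta>2\eta$. So the site of $z$ and $z'$ stays inside one cell and contains at most one representative. For $M\le bm$, one of $z,z'$ therefore has distance at least $\eta-\delta$ from $A_M$. Let $\delta\to0$. □

## 6 Theoretical versus experimental results

On the quarter circle $\{(\sin\alpha,\cos\alpha):0\le\alpha\le\pi/2\}$, the optimal $\Delta_1$ archive $A_m^*$ has the angles $(2i-1)\pi/(4m)$ [14, Theorem 5]. A uniformly random point of the front has mean distance $(1+o(1))\pi/(8m)$ from $A_m^*$. The points selected by PSA turn out to be no closer.

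**Theorem 6** *For every run on the quarter circle, with $m=N(\varepsilon)$ and $\varepsilon\to0$,*
$$\frac1m\sum_{a\in A_m}d(a,A_m^*)=(1+o(1))\frac\pi{8m}.$$

*Proof* All cells have length between $\varepsilon/2$ and $2\varepsilon$, so $m\asymp1/\varepsilon$. Every summand is at most $\pi/(4m)$. Fix a late stage, and discard the at most four cells whose closures contain one of the angles $0,\pi/4,\pi/2$. They receive an arbitrarily small fraction of $A_m$. By symmetry it suffices to treat one remaining cell with angles in $(0,\pi/4)$.

This cell is only ever cut in coordinate 1. At stage $N(\varepsilon)$ it consists of $\asymp m$ pieces of a common width $h\asymp1/m$. The center of the bounding box of a piece is the midpoint of its chord, so its representative is the midpoint of its arc. Let $x_0$ be the smallest first coordinate in the closure of the cell. Then the angle $\alpha_i$ of the $i$th representative satisfies
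$$\frac{2m}\pi\alpha_i=\psi(i)+o(1),\qquad\psi(t)=\frac{2m}\pi\arcsin\big(x_0+(t-\tfrac12)h\big),\qquad\psi''\asymp\frac1m.$$

Van der Corput's estimate [10, Theorem 2.2] states that $\sum_te^{2\pi\mathrm if(t)}=O(R\sqrt\theta+1/\sqrt\theta)$ for a sum over $R$ consecutive integers, provided $|f''|\asymp\theta$ on the interval they span. For $f=l\psi$ with a fixed integer $l\ne0$, this is $O(\sqrt m)$. By Weyl's criterion, the numbers $2m\alpha_i/\pi$ become uniformly distributed modulo 1.

On this scale the optimal angles are the half-integers, and the mean distance to them tends to $1/4$. Multiplying by $\pi/(2m)$ gives the claim. □

Table 3 of [14] lists the $\Delta_1$ distances to $A_m^*$ of archives obtained with PSA reference fronts, sixteen for each archive size. We summarize them below, with all values multiplied by $10^3$.

| $m$ | $\pi/(8m)$ | Mean in [14] | Range in [14] |
|---|---|---|---|
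| 20 | 19.63 | 19.48 | 15.05–24.39 |
| 100 | 3.93 | 4.75 | 4.44–5.12 |

The comparison is only indicative. Those archives come from finite populations, and $\Delta_1$ is the larger of two one-sided means, of which Theorem 6 treats one. Still, the measured values are of the size that any reasonably spread set of $m$ points on the front would show. Their decrease from $m=20$ to $m=100$ is therefore not evidence that the individual optimal points are being located.

## 7 Conclusions and outlook

PSA does not become uniform on smooth curved bi-objective arcs or on spherical fronts, but the cost in $\Delta_p$ is limited. For large archives it is at most about 30% for $p=1$ on bi-objective fronts with finitely many arcs. On fronts of positive area its worst case approaches the factor $2.386\ldots$ as the number of objectives grows. This supports the use of PSA for many objectives, provided that the archive is large for the given front. Theorem 5 shows that, at least in the Hausdorff distance, some such proviso is necessary.

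Several questions remain open. We have not determined $\Lambda_p(k)$ for any fixed $k\ge3$, and the constant $18$ is not optimized. For $k\ge3$ we know no analogue of the limit law of Theorem 1, and the exact threshold in Theorem 5 is located only between $2^k-2$ and $2^k$. Finally, our limit theorems concern the entire front. It would be useful to know how dense a finite population must be for them to apply.
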